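\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Credit Bounds for Multiple Classes of AVB Traffic in a Non-Overloaded TSN Port}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Time-Sensitive Networking (TSN), latency guarantees for Audio-Video Bridging (AVB) traffic depend on an upper bound for the credit of the Credit-Based Shaper (CBS). Zhao, Pop, Zheng, Daigmorte and Boyer gave such bounds for any number of AVB classes in a non-preemptive port with exclusive gating, with the credits either frozen or non-frozen during guard bands. We prove both bounds by one estimate. The credits are added with weights chosen so that the sum behaves like the credit of a single highest-priority class. Like the original proof, ours requires that the port is not overloaded: the idle slopes of the studied class and of those above it, plus the guard band rate in the non-frozen case, add up to at most the link rate. We show that this condition cannot be dropped. We also derive the resulting service curve and, for periodic gate schedules, its parameters, so that no earlier result is assumed.
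\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{witched} Ethernet can carry safety-critical traffic only if the delay in each output port is provably bounded. Time-Sensitive Networking (TSN)~\cite{Q} offers several mechanisms for this purpose. In the TSN/GCL+CBS architecture, a Gate-Control List (GCL) reserves windows for Scheduled Traffic (ST). Audio-Video Bridging (AVB) classes share the remaining time with Best-Effort (BE) traffic, and each of them is regulated by a Credit-Based Shaper (CBS). Just before an ST window, a frame may be held back because it would not finish in time. This creates a guard band (GB), during which the standard lets the credit keep growing, whereas many analyses freeze it.

The credit of a class measures the service owed to it, so the main step in a latency analysis is to bound the credit from above. De Azua and Boyer~\cite{Azua} treated two classes without gates, and Zhao et al.~\cite{RTAS} added ST windows. Cao et al.~\cite{Cao} analyzed several classes without gates, using the total credit of the higher-priority classes. Daigmorte, Boyer and Zhao~\cite{DBZ} bounded the sum of the first $i$ credits in the presence of gates. Mohammadpour, Stai and Le Boudec~\cite{MSL} used that result to obtain a better bound on the $i$th credit in the frozen case. The main theorem of Zhao, Pop, Zheng, Daigmorte and Boyer~\cite[Theorem~3]{Zhao} covers any number of classes and both credit behaviors. Its method of proof is reused in~\cite{ZPS}.

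The proofs in~\cite{MSL,Zhao} estimate two quantities separately, the credit of the studied class and the total credit above it, and then eliminate the elapsed time between the two estimates. We follow a single quantity. We scale up the credit of the studied class until the idle slopes exactly fill the available rate, and add the higher-priority credits. This sum cannot grow while any of these classes transmits, so it no longer matters which of them does. Adding credits, going back to an instant without positive credit, and allowing for one blocking frame are ideas from the works above. The unweighted sum bound of~\cite{DBZ} is the closest precursor. What we add is the weight.

The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~3]{Zhao} with the same constants, for any number of classes and both credit behaviors at once, under the non-overload condition~\eqref{eq:load} that its original proof uses.
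\item We give short derivations of the service curve \cite[Theorem~1]{Zhao} and, for a periodic GCL, of the parameters that enter it.
\item We show that~\eqref{eq:load} cannot be dropped, and that the same argument slightly improves the non-frozen bound.
\end{itemize}

Sect.~\ref{sec:model} and Sect.~\ref{sec:port} describe the model, and Sect.~\ref{sec:nc} recalls the notion of a service curve. Sect.~\ref{sec:analysis} contains the proofs, with Theorems 1--3 numbered as in~\cite{Zhao}. The main proof is in Sect.~\ref{sec:credit} and needs only the model. Sect.~\ref{sec:examples} gives a comparison and examples, and Sect.~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

We consider one output port of rate $C$. It has AVB classes $1,\dots,n$, in decreasing order of priority, and BE queues below them. Class $j$ has a FIFO queue, a credit $c_j$, an idle slope $I_j\in(0,C]$, a send slope $I_j-C$, and frames of at most $l_j$ bits. Arrivals are arbitrary. The port starts empty, with all credits equal to zero, and only finitely many events occur in a bounded interval. Credits are taken to be right-continuous.

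Throughout, we fix the studied class $i$. Classes $1,\dots,i$ and their frames and credits are called \emph{high}. The other AVB frames and the BE frames are called \emph{low}, and $L$ is the largest size of a low frame (zero if there is none). In~\cite{Zhao}, the quantities $c_j$, $I_j$ and $L$ are written $c_{M_j}$, $idSl_{M_j}$ and $l_{>i}^{max}$.

\section{TSN/GCL+CBS Output Port}
\label{sec:port}

The port obeys three rules.

\emph{Gates.} ST frames use the link only in ST windows. The AVB and BE gates are closed in these windows and open at all other times. Frames are not preempted. A frame \emph{fits} if it can be completed by the start of the next ST window.

\emph{Selection.} A queue is eligible if it has a head frame that fits and, for an AVB queue, its credit is non-negative. Whenever the gates are open and the link is free, the eligible queue of highest priority, if any, starts a frame.

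\emph{Credit.} While class $j$ transmits, $c_j$ has slope $I_j-C$. At other times it has slope $I_j$ if it is not frozen and either a frame of class $j$ is waiting or $c_j<0$, and slope $0$ otherwise. A positive credit is reset to zero as soon as its class has no frame waiting or in transmission. All credits are frozen in ST windows.

Call an instant \emph{held} if the gates are open, the link is free and some high credit is positive, but no high frame starts. By the rules, every high class with positive credit then has a head frame that does not fit. The \emph{GB time} consists of the held instants and the transmissions of any low frames that start at held instants.\footnote{The proof in~\cite{Zhao} also needs these frames to be counted as GB time, since it allows for only one low frame outside guard bands. They lie within the worst-case guard intervals from which \cite{Zhao} computes $\sigma$ and $\rho$; see Sect.~\ref{sec:gcl}.} There are two credit behaviors:
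\begin{itemize}
\item \emph{non-frozen} (NF): credits are frozen only in ST windows;
\item \emph{frozen} (F): all high credits are also frozen throughout GB time, and possibly for longer.
\end{itemize}
We write $\Delta t_{ST}(s,t)$ and $\Delta t_{GB}(s,t)$ for the amounts of ST window time and GB time in $[s,t]$.

\section{Network Calculus Background}
\label{sec:nc}

Let $R(t)$ and $R^*(t)$ be the numbers of class $i$ bits that have arrived and that have been put on the link during $[0,t)$. A function $\beta$ is a (min-plus) \emph{service curve}~\cite{LBT} if, for all $t\ge0$,
\[
R^*(t)\ \ge\ \inf_{0\le s\le t}\{R(s)+\beta(t-s)\}.
\]
We use the notation $[f(t)]_\uparrow^+=\sup_{0\le u\le t}\max\{f(u),0\}$.

\section{Worst-case Analysis for AVB Traffic}
\label{sec:analysis}

\subsection{Service Curve}

We first recall what the credit bound is used for. The reduction is the usual one~\cite{Azua,RTAS}, and we include it for completeness.

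\begin{theorem}\label{thm:service}
Under the hypotheses of Theorem~\ref{thm:upper}, let $c_i^{\max}$ be the bound~\eqref{eq:upper}. Suppose that, for every $d\ge0$, the credit $c_i$ is frozen for a time at most $\alpha(d)/C$ in every interval of length $d$. Then class $i$ has the service curve
\[
\beta(t)=I_i\left[t-\frac{\alpha(t)}{C}-\frac{c_i^{\max}}{I_i}\right]_\uparrow^+ .
\]
\end{theorem}

\begin{IEEEproof}
Fix $t$, and let $s\le t$ be the last instant with $R^*(s)=R(s)$ and $c_i(s)=0$. It exists because $0$ is such an instant, $R$ and $R^*$ are left-continuous, and a credit jumps only from a positive value. On $(s,t]$ there is no reset of $c_i$, and the class always has a frame or a negative credit. It therefore earns credit at rate $I_i$ whenever it is not frozen, and pays one unit for each bit sent. So, for $s\le u\le t$,
\[
c_i^{\max}\ge c_i(u)\ge I_i\Big(u-s-\frac{\alpha(u-s)}{C}\Big)-\big(R^*(u)-R(s)\big).
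\]
Since $R^*(t)\ge R^*(u)\ge R(s)$, taking the supremum over $u$ gives $R^*(t)\ge R(s)+\beta(t-s)$.
\end{IEEEproof}

\subsection{Bounding the Credit}
\label{sec:credit}

The lower bound is well known~\cite{Azua}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every class $j$ and all $t\ge0$,
\[
c_j(t)\ \ge\ c_j^{\min}:=(I_j-C)\,l_j/C .
\]
\end{theorem}

\begin{IEEEproof}
The credit decreases only by a reset to zero or during a transmission of class $j$, which starts with $c_j\ge0$ and lasts at most $l_j/C$.
\end{IEEEproof}

\begin{theorem}[Upper bound]\label{thm:upper}
In case NF, let $\sigma,\rho\ge0$ satisfy, for all $0\le s\le t$,
\begin{equation}\label{eq:envelope}
C\,\Delta t_{GB}(s,t)\le\sigma+\rho\,\big(t-s-\Delta t_{ST}(s,t)\big).
\end{equation}
In case F, put $\sigma=\rho=0$. Suppose that the port is not overloaded, that is,
\begin{equation}\label{eq:load}
\rho+I_1+\dots+I_i\le C .
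\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:upper}
c_i(t)\ \le\ c_i^{\max}:=I_i\,\frac{L+\sigma-\sum_{j<i}c_j^{\min}}{C-\rho-\sum_{j<i}I_j}.
\end{equation}
\end{theorem}

Cases NF and F are parts (i) and (ii) of \cite[Theorem~3]{Zhao}.

\begin{IEEEproof}
Define $w$ by $I_1+\dots+I_{i-1}+wI_i=C-\rho$, so that $w\ge1$ by~\eqref{eq:load}, and put
\[
V=c_1+\dots+c_{i-1}+w\,c_i .
\]
It suffices to show that $V\le L+\sigma$. Indeed, Theorem~\ref{thm:lower} then gives $wc_i\le L+\sigma-\sum_{j<i}c_j^{\min}$, which is~\eqref{eq:upper}.

Call an instant \emph{active} if it is outside the ST windows and, in case F, outside GB time. The function $V$ has no upward jumps, and its slope is zero at inactive instants. At active instants its slope is at most $C-\rho$, by the choice of $w$. While a high frame is sent the slope is at most $-\rho$, because every weight is at least $1$.

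Suppose that $V(t)>0$. As $V(0)=0$ and $V$ has no upward jumps, there is a last $s<t$ with $V(s)\le0$. Let $T$ be the active time in $(s,t]$ and $G$ the active GB time in $(s,t]$. Then $CG\le\sigma+\rho T$, by~\eqref{eq:envelope} in case NF and because $G=0$ in case F.

At each instant of $(s,t]$ some high credit is positive. So, if the gates are open and the link is idle or a low frame starts, that instant is held. Hence the active time without a high transmission consists of GB time and the remainder of at most one low frame, started no later than $s$. Its length is at most $G+L/C$, and integrating the slope gives
\[
V(t)\le V(s)+C\,(G+L/C)-\rho T\le L+\sigma ,
\]
as required.
\end{IEEEproof}

\subsection{Envelopes of the ST and GB Durations}
\label{sec:gcl}

It remains to supply $\alpha$, $\sigma$ and $\rho$ for a given GCL. Suppose that the GCL has period $p$, with $N\ge1$ windows and some open time in each period. Number the windows in order as $[o_k,o_k+d_k)$, $k\in\mathbb Z$, with $d_k>0$. Following~\cite{Zhao}, define the worst-case guard intervals by
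\begin{gather*}
g_k=\min\Big\{\max_{j\le i}l_j/C,\ o_k-o_{k-1}-d_{k-1}\Big\},\\
J=\bigcup_k\,[o_k-g_k,o_k).
\end{gather*}
All GB time lies in $J$. Indeed, at a held instant some high frame does not fit, so that instant is in $J$, and a low frame started then ends by the start of the next window.

The first lemma gives the curves of \cite[Lemmas 1 and 2]{Zhao}.

\begin{lemma}\label{lem:alpha}
In case NF, put $(a_k,b_k)=(o_k,d_k)$. In case F, put $(a_k,b_k)=(o_k-g_k,d_k+g_k)$, and suppose that $c_i$ is frozen only within $J$ and the ST windows. Then Theorem~\ref{thm:service} can use
\[
\alpha(t)=C\max_{0\le m<N}\sum_{k=m}^{m+N-1}b_k\left\lceil\frac{t-a_k+a_m}{p}\right\rceil .
\]
\end{lemma}

\begin{IEEEproof}
The frozen time lies in the union $Z$ of the disjoint blocks $[a_k,a_k+b_k)$. Take an interval of length $t$. If its left end is in a block, slide the interval left to the start of that block. Otherwise slide it right to the start of the next block. Neither move reduces its overlap with $Z$. By periodicity we may thus assume that it is $[a_m,a_m+t)$ with $0\le m<N$. The ceiling counts the periodic copies of block $k$ that start in this interval, and each contributes at most $b_k$.
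\end{IEEEproof}

In~\cite{Zhao}, the pair $(\sigma,\rho)$ is found by bounding $J$ with a staircase function and then bounding the staircase with a line. It can also be read off directly.

\begin{lemma}\label{lem:rho}
Let $O$ be the complement of the ST windows, and put
\begin{gather*}
\rho=\frac{C\sum_{k=0}^{N-1}g_k}{p-\sum_{k=0}^{N-1}d_k},\qquad
E(t)=\int_0^t\big(C\,\mathbf 1_J-\rho\,\mathbf 1_O\big),\\
\sigma=\max_{0\le k<N}E(o_k)-\min_{0\le k<N}E(o_k-g_k).
\end{gather*}
Then~\eqref{eq:envelope} holds.
\end{lemma}

\begin{IEEEproof}
The choice of $\rho$ makes $E$ periodic. Since $J\subseteq O$, we have $0\le\rho\le C$, so $E$ is non-decreasing on each guard interval and non-increasing between them. Thus $\sigma=\max E-\min E$. As all GB time lies in $J$,
\[
C\Delta t_{GB}(s,t)-\rho\big(t-s-\Delta t_{ST}(s,t)\big)\le E(t)-E(s),
\]
which is at most $\sigma$.
\end{IEEEproof}

\section{Comparison and Examples}
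\label{sec:examples}

\subsection{Comparison with the Earlier Proofs}

The proof in~\cite{Zhao} estimates the variations of $c_i$ and of $\sum_{j<i}c_j$ in terms of the elapsed time and the transmission time $\Delta t_{M_i}$ of class $i$. It solves the second estimate for the elapsed time, substitutes the result in the first, and discards the remaining multiple of $\Delta t_{M_i}$. The calculation is then repeated for the frozen case. The proof in~\cite{MSL} covers only the frozen case. It performs a similar elimination over alternating transmission and waiting intervals, and also invokes the sum bound of~\cite{DBZ}. Our proof has one estimate and no elimination, and $\Delta t_{M_i}$ never appears.

The sum bound is another instance of the same estimate. Our proof of $V\le L+\sigma$ applies unchanged to $V=\sum_{j\le i}w_jc_j$ whenever all $w_j\ge1$ and $\sum_{j\le i}w_jI_j=C-\rho$. Under the hypotheses of Theorem~\ref{thm:upper}, equal weights give
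\[
\sum_{j\le i}c_j(t)\le\frac{L+\sigma}{C-\rho}\sum_{j\le i}I_j .
\]
In case F this is the bound of~\cite{DBZ}, as quoted in \cite[Eq.~(4)]{MSL}.

\subsection{The Non-Overload Condition}

In~\cite{Zhao}, absence of overload is assumed inside the proof, where only its consequence $\rho+\sum_{j<i}I_j\le C$ is written out. However, the term discarded there is $(1/w-1)\,C\,\Delta t_{M_i}$, whose coefficient is non-positive exactly when~\eqref{eq:load} holds. So that proof uses~\eqref{eq:load} as well. The next two examples show that the credit can be unbounded if we assume only $\rho+\sum_{j<i}I_j<C$.

First, take no ST windows, so that $\sigma=\rho=0$, and two permanently backlogged classes with $I_1=I_2=2C/3$. There are no resets, so $c_1+c_2$ grows at rate at least $C/3$. Theorem~\ref{thm:upper} bounds $c_1$. Hence $c_2\to\infty$, although $I_1<C$.

Second, take case NF with one permanently backlogged class, $I_1=3C/4$, and frames of size exactly $l$. Let each period have one open interval, of length $3l/(2C)$. At most one frame is sent per period, so $c_1$ gains at least $9l/8-l=l/8$ per period. Yet Lemma~\ref{lem:rho} gives $\rho=2C/3<C$.

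\subsection{A Smaller Non-Frozen Bound}

Under the hypotheses of Theorem~\ref{thm:upper}, $L$ may be replaced by $(1-\rho/C)L$ in~\eqref{eq:upper}. To see this, cut the interval $(s,t]$ in the proof at the end of the initial low frame, if there is one. The first part lasts at most $L/C$, so $V$ gains at most $(C-\rho)L/C$ on it. On the rest, all active time without a high transmission is GB time, so the same estimate shows that $V$ gains at most $\sigma$. The resulting bound is strictly smaller than~\eqref{eq:upper} when $\rho L>0$.

\section{Conclusion}
\label{sec:conclusion}

In a non-overloaded, non-preemptive TSN/GCL+CBS port, the frozen and non-frozen credit bounds of~\cite{Zhao} both follow from one inequality: a suitably weighted sum of the high credits never exceeds one low frame plus the guard band burst. The proof is the same for any number of AVB classes. The service curve and, for a periodic GCL, its parameters then follow by direct counting.

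\end{document}
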